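# Optimal Oracle Inequalities under the $\ell_p$ Loss and the Limits of Structural Risk Minimization for Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—For bounded outputs and the $\ell_p$ loss with $1<p<2$, Lei, Ding and Zhang bounded the excess risk of *Radial Basis Function* (RBF) networks by a multiple of $\min_k\{a_k^p+kd^2n^{-1}\log n\}$, where $a_k$ is the $L_p$ distance from the target to the $k$-node networks. We determine how far such a bound can be improved. For every $q\in[1,\infty]$, every nonincreasing sequence of $L_q$ approximation errors and every doubling sequence of capacities starting above $\log n$, we find the minimax excess risk, in the worst case over models, up to constants depending on $p$ and $q$. The known form is optimal for $q=p$. For $q>p$ it is replaced by an explicit sum over scales, attained by one estimator that knows neither $q$ nor the errors. For RBF networks with a decaying kernel of bounded variation, total weight at most $k$ and errors $k^{-s}$, the optimal exponent is $\frac{\bar qs}{1+\bar qs}\wedge\frac{ps}{1+2(p-1)s}$, where $\bar q=q\wedge2$. No rule that selects among the empirical risk minimizers can beat the exponent $\frac{ps}{1+ps}$. For $s\ge2/p$ this barrier also holds for networks of total weight at most one.**

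***Index Terms*—Structural risk minimization, Oracle inequalities, Minimax lower bounds, Radial basis function networks**

## I. INTRODUCTION

The error of a network fitted to $n$ examples has two sources: a small network cannot represent the target, and a large one follows the noise. *Structural Risk Minimization* (SRM) fits one network of each size and chooses among them with a penalty. Krzyżak and Linder [2] analyzed this procedure for RBF networks. Lei, Ding and Zhang [1] refined their analysis for the loss $|t|^p$, using local Rademacher complexities and the Hölder continuity of the derivative of the loss [3]. For $1<p<2$, Theorem 2 and Eq. (44) of [1] give
$$\mathbb E\mathcal E(h_n)-\mathcal E(h^*)\le C\min_k\Big\{a_k^p+\frac{kd^2\log n}{n}\Big\},\tag{1}$$
where $d$ is the input dimension and $a_k$ is the $L_p$ distance from the target $h^*$ to the $k$-node networks. With $a_k\le k^{-1/2}$ this yields their rate $(d^2n^{-1}\log n)^{p/(p+2)}$.

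For the squared loss, a balance at a single model size gives the minimax rate when the target belongs to the assumed class [4], [5], [6]. For $\ell_p$ losses, optimal rates are known for competing with a finite class [7]. Entropy integrals give upper bounds for minimum contrast and sieve estimators over a known class [8], [9]. Recent rates for robust losses assume that the expected score is locally linear [10], whereas irregular noise changes the behavior of $\ell_p$ regression even in parametric models [11]. Lacour et al. [12] study model selection when the error is measured by an $\ell_p$ norm, which is a different criterion from the excess risk. These works leave two questions about (1) open.

(1) The term $a_k^p$ is attained when the output is concentrated at the target, and the estimation term is attained when the output is spread out. Approximation theory also usually controls a norm stronger than $L_p$. What is the best bound that follows from the approximation errors and the capacities?

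(2) If (1) can be improved, is a better penalty enough?

We answer the first question up to constants, for every $L_q$ norm and with no condition on the noise other than boundedness. The answer generally involves a whole range of model sizes. The answer to the second question is negative, even if the size is chosen with full knowledge of the distribution.

Section II sets up the problem and Section III states the results. Section IV constructs the estimator, and Section V constructs the hard distributions. Section VI concludes. The remaining proofs are in the appendix.

## II. PROBLEM FORMULATION

Throughout, $1<p<2$ and $n\ge3$. We write $a\wedge b=\min(a,b)$, $x_\pm=\max(\pm x,0)$, and $[x]_b$ for the truncation of $x$ to $[-b,b]$. The positive constants $c,C$ depend only on $p$ and $q$ unless stated otherwise. We make the usual assumption that the covers used below can be chosen measurably.

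### A. Learning with a sequence of models

The examples $(X_i,Y_i)$, $i\le n$, are independent with law $P$ on $\mathcal X\times[-1,1]$. The risk is $\mathcal E(h)=\mathbb E|h(X)-Y|^p$, and $\mathcal E_{\boldsymbol z}(h)$ is its empirical version. The target $h^*:\mathcal X\to[-1,1]$ minimizes the conditional risk, and $\Delta(h)=\mathcal E(h)-\mathcal E(h^*)$ is the excess risk.

The models $\mathcal G_1,\mathcal G_2,\dots$ are classes of functions with values in $[-1,1]$. As in [1], $\mathcal N(\epsilon,\mathcal G,\|\cdot\|_1)$ is the supremum of the $L_1$ covering numbers over empirical measures. We call $D_1,D_2,\dots$ *capacities* if
$$D_j\ge\log\mathcal N(n^{-2},\mathcal G_j,\|\cdot\|_1),\qquad D_1\ge\log n,\qquad D_{j+1}\ge2D_j.\tag{2}$$
Put $D_0=0$ and $u_j=\sqrt{D_j/n}$. For $q\in[1,\infty]$ and $1=a_0\ge a_1\ge\dots\ge0$, let $\mathcal P_q(a)$ be the set of distributions with
$$\inf_{g\in\mathcal G_j}\|g-h^*\|_{L_q(P_X)}\le a_j\qquad\text{for all }j\ge1.$$
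The minimax risk over a set $\mathcal P$ is $\mathcal R_n(\mathcal P)=\inf_{\hat h}\sup_{P\in\mathcal P}\mathbb E\Delta(\hat h)$.

### B. Radial basis function networks

The kernel $K:[0,\infty)\to[-1,1]$ has bounded variation, $K(0)=1$, and $K(t)\to0$ as $t\to\infty$. The Gaussian, exponential and inverse multiquadric kernels qualify. For $0\le\beta\le1$, let
$$\mathcal H_k^\beta=\Big\{\Big[w_0+\sum_{i=1}^kw_iK\big((x-c_i)^TA_i(x-c_i)\big)\Big]_1:\ \sum_{i=0}^k|w_i|\le k^\beta\Big\},$$
where $c_i\in\mathbb R^d$ and the $A_i$ are nonnegative definite. The case $\beta=0$ gives the classes of [1] with $b=1$. Lemma 4 of [2], quoted in Appendix A of [1], implies
$$\log\mathcal N(\epsilon,\mathcal H_k^\beta,\|\cdot\|_1)\le C_Kkd^2\log(ek/\epsilon),\qquad0<\epsilon\le1.\tag{3}$$

We denote by $\hat h_k$ any element of $\mathcal H_k^\beta$ whose empirical risk is within $1/n$ of the infimum. The SRM rule of [1] outputs $h_n=\hat h_{\hat k}$, where $\hat k$ minimizes
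$$\mathcal E_{\boldsymbol z}(\hat h_k)+c_0(kd^2\log n+2\log k)/n.\tag{4}$$

Let $\mathcal A^\beta(s,q)$ be the set of distributions whose target has $L_q(P_X)$ distance at most $k^{-s}$ from $\mathcal H_k^\beta$ for every $k\ge1$. Finally, $\overline{\mathcal H}_1$ is the closed convex hull of the nodes and their negatives, which is the target class of [1].

## III. MAIN RESULTS

Put $\bar q=q\wedge2$ and define $\theta$ and $r$ by Table I.

**TABLE I.** Exponents in the oracle inequality

| Range of $q$ | $\theta$ | $1/r$ |
|---|---|---|
| $1\le q\le p$ | $1$ | $1$ |
| $p<q\le2$ | $(2-p)/(q+2-2p)$ | $1$ |
| $2\le q\le\infty$ | $1/2$ | $1/2+1/q$ |

For $0\le I\le J$ set
$$\omega_j=a_{j-1}^{\bar q\theta}u_j^{2(1-\theta)},\qquad\Sigma_{I,J}=\Big(\sum_{I<j\le J}\omega_j^r\Big)^{1/r},\qquad\Psi_{I,J}=\frac{D_I}n+\Sigma_{I,J}+a_J^{p\wedge q},$$
and let $\Psi=\inf_{I\le J}\Psi_{I,J}$.

**Theorem 1** (Main result, upper bound). *Under (2) there is an estimator $\hat h$, depending only on $p$, the models and the capacities, such that*
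$$\mathbb E\Delta(\hat h)\le C\,\Psi$$
*for every $q\in[1,\infty]$, every sequence $a$ as above, and every $P\in\mathcal P_q(a)$.*

The converse uses a particular pair of indices. Let $I_*$ be the largest $j$ such that $j=0$ or $u_j^2\le a_{j-1}^{\bar q}$. If $q\le p$, let $J_*=I_*$. Otherwise let $J_*$ be the largest $j$ such that $j=0$ or $u_j\le a_{j-1}^{p-1}$. In both cases $I_*\le J_*$.

**Theorem 2** (Main result, lower bound). *Let $N_1\ge1$ and $N_{j+1}\ge2N_j$ be integers, and compute the quantities above with $D_j=N_j$. For every $q\in[1,\infty]$ and every sequence $a$,*
$$\mathcal R_n(\mathcal P_q(a))\ge c\,\Psi_{I_*,J_*}\ge c\,\Psi$$
*in each of the following settings:*

*(i) for suitable finite models with $|\mathcal G_j|\le2^{N_j}$, which may depend on $n,p,q,a$;*

*(ii) for the RBF models $\mathcal G_j=\mathcal H^1_{N_j}$, in any dimension.*

Taking $N_j=\lfloor D_j\rfloor$ in (i) shows that Theorem 1 is optimal up to constants for every sequence of capacities and every sequence of errors. Theorems 1 and 2 are proved in parts A and B of the appendix.

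*Remark 1.* For $q=p$ we have $\Psi=\min_j\{D_j/n+a_j^p\}$. Thus the form of (1) cannot be improved when only $L_p$ errors are known.

*Remark 2.* For $q=2$ the middle term $\sum_ja_{j-1}\sqrt{D_j/n}$ is a section of Dudley's entropy sum [13]. Upper bounds of this shape are classical for a known class [8], [9]. Theorem 2 shows that no estimator avoids this sum, although the target itself satisfies the approximation assumption. For $q>2$ the sum improves to an $\ell_r$ norm. For example, if $D_j=2^j\log n$, $a_j=D_j^{-1/2}$ and $q\ge2$, the worst-case minimax risk has exact order $n^{-1/2}(\log n)^{1/2+1/q}$.

The consequence for RBF networks is proved in part C of the appendix.

**Corollary 3.** *Let $s>0$, $q\in[1,\infty]$ and*
$$\gamma=\frac{\bar qs}{1+\bar qs}\wedge\frac{ps}{1+2(p-1)s}.$$
*Put $\kappa_n=(\log n)^{1/r}$ if $q>p$ and $s=\frac{\bar q-p}{\bar q(2-p)}$, and $\kappa_n=1$ otherwise. Then*
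$$c\,n^{-\gamma}\kappa_n\le\mathcal R_n(\mathcal A^\beta(s,q))\le C\Big(\frac{d^2\log n}n\Big)^\gamma\kappa_n,$$
*with constants depending on $p,q,s,K$. The upper bound holds for all $\beta\in[0,1]$. The lower bound holds for $\beta=1$, and also for $\beta=0$ if $q\ge2$ and $s\ge1$.*

Inequality (1) gives the exponent $ps/(1+ps)$, which is strictly smaller than $\gamma$ whenever $q>p$. The next result, proved in part D of the appendix, shows that this loss belongs to the method and not to its analysis.

**Theorem 4** (Limits of model selection).

*(a) Fix $d\ge1$, $s>0$ and $(1-ps/2)_+\le\beta\le1$. For all large $n$ there is $P\in\mathcal A^\beta(s,\infty)$ such that, with probability at least $3/4$,*
$$\inf_{k\ge1}\Delta(\hat h_k)\ge c\,n^{-\frac{ps}{1+ps}}(\log n)^{-ps}.$$
*Here $c$ depends on $p,s,d,K$.*

*(b) Let $\beta=0$ and $c_0>0$. For all large $n$ there are $d\le\log_2n$ and $P$ with $h^*\in\overline{\mathcal H}_1$ such that the rule (4) satisfies, almost surely,*
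$$\Delta(h_n)\ge c\,n^{-\frac p{p+2}}(\log n)^{-5p/2}.$$
*Here $c$ depends on $p,K$.*

*Remark 3.* Part (a) covers every penalty and every other way of choosing $k$. For the classes of [1] and $s\ge2/p$, the minimax exponent over $\mathcal A^0(s,\infty)$ is $2s/(1+2s)$, while the best exponent available by selection is $ps/(1+ps)$.

*Remark 4.* By part (b), the exponent $p/(p+2)$ in Corollary 3 of [1] is exact for that estimator, among bounds polynomial in $d$. If $h^*\in\overline{\mathcal H}_1$, then $P\in\mathcal A^0(1/2,2)$ by Eq. (43) of [1], and our estimator has risk $O(dn^{-1/2}\log^{3/2}n)$. For this particular class the exponent $1/2$ also follows from the classical Rademacher bound for convex hulls [14].

## IV. A MULTISCALE ESTIMATOR

The estimator makes the score of its predictions nearly uncorrelated with a family of tests. The mechanism is the defensive forecasting of Vovk et al. [15]; see [16] for its use with quantiles and [17] for algorithms built on chaining. The main work lies in the choice of tests.

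Let $\psi(t)=\operatorname{sgn}(t)|t|^{p-1}$ and $F(x,y)=\mathbb E[\psi(y-Y)\mid X=x]$.

**Lemma 5.** *Let $y\in[-1,1]$, $z=y-h^*(x)$ and $F=F(x,y)$. Then $Fz\ge\frac{p-1}2z^2$, and the conditional excess risk of $y$ lies between $\frac{p-1}4z^2$ and $pFz$. Moreover, for every $R\ge0$,*
$$|F|R\le Fz/4+8R^p.\tag{5}$$

*Proof.* The conditional risk is convex with derivative $pF$, and $F(x,h^*(x))=0$. Since $\psi'\ge(p-1)/2$ on $[-2,2]$, the first two claims follow. The Hölder continuity of $\psi$ gives $|F|\le2|z|^{p-1}$. If $|z|\ge4R$, then $|F|R\le Fz/4$. Otherwise $|F|R\le2(4R)^{p-1}R\le8R^p$. □

### A. Tests

By Lemma 5, it suffices to control the correlation of $F$ with a quantity that has the sign of $z$ and at least its size. We track such a quantity across the models while changing it as little as possible. The device is a version of the play operator from the theory of hysteresis [18].

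For an interval $U=[\alpha,\alpha']$ define
$$S(U)=\big[(3\alpha_+\wedge\alpha'_+)-3\alpha'_-,\ \ 3\alpha_+-(3\alpha'_-\wedge\alpha_-)\big].$$
Thus $S(U)=\{0\}$ if $0\in U$, $S(U)=[3\alpha\wedge\alpha',3\alpha]$ if $\alpha>0$, and $S(-U)=-S(U)$.

Given centers $z_0,\dots,z_L$ and radii $\lambda_0\ge\dots\ge\lambda_L\ge0$, put $U_l=[z_l-\lambda_l,z_l+\lambda_l]$. Set $M_{-1}=0$, and let $M_l$ be the point of $S(U_l)$ nearest to $M_{l-1}$.

**Lemma 6.**

*(i) $M_l$ is continuous in the centers, and $|M_l|\le3|z_l|$. If $\lambda_l=0$, then $M_l=\xi z_l$ with $\xi\in[1,3]$, and one may take $\xi=1$ if $l=0$.*

*(ii) For $l\ge1$, $|M_l-M_{l-1}|\le6(|z_l-z_{l-1}|+\lambda_{l-1})$.*

*(iii) If $U_{l_1}\supset U_{l_1+1}\supset\dots\supset U_{l_2}$ and $\lambda_{l_2-1}>0$, then $\sum_{l_1<l\le l_2}|M_l-M_{l-1}|/\lambda_{l-1}\le3$.*

*Proof.* The endpoints of $S(U)$ are $6$-Lipschitz in those of $U$ for the maximum norm. Together with the definition, this gives (i) and (ii).

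For (iii), write $U_l=[\alpha_l,\alpha_l']$. If $0\in U_{l_2}$, all the $M_l$ concerned vanish. Otherwise assume $\alpha_{l_2}>0$, by symmetry. For $l_1\le l\le l_2$ we then have $S(U_l)=[3(\alpha_l)_+\wedge\alpha_l',\,3(\alpha_l)_+]$. The upper endpoint is nondecreasing, so $M_l$ is nonnegative and nondecreasing.

If $M_l$ is not constant, let $l$ be the last index with $M_l>M_{l-1}$. Then $M_l$ is the lower endpoint of $S(U_l)$, so
$$3(\alpha_{l-1})_+\wedge\alpha'_{l-1}\le M_{l-1}<M_l\le\alpha_l'\le\alpha'_{l-1}.$$
Hence $3\alpha_{l-1}<\alpha'_{l-1}=\alpha_{l-1}+2\lambda_{l-1}$, which gives $M_l\le\alpha'_{l-1}<3\lambda_{l-1}$. The radii are nonincreasing, so the sum is at most $M_l/\lambda_{l-1}$. □

For each $j\ge1$ with $D_j\le n$, take a minimal $n^{-2}$-cover of $\mathcal G_j$ in the empirical $L_1$ norm on $X_1,\dots,X_n$. Regard it as a set $\mathcal F_j\subset[-1,1]^n$. Then $|\mathcal F_j|\le e^{D_j}$, and every $g\in\mathcal G_j$ is within $1/n$ of some $f\in\mathcal F_j$ at all sample points.

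Let $\Theta=\{2^i:i\in\mathbb Z,\ |i|\le n\}$. A *test of level $j$* is a function $T(i,y)$ on $\{1,\dots,n\}\times[-1,1]$ of one of two kinds:

1. $T=M_L-M_{L-1}$, computed from the centers $y-f_l(i)$, $0\le l\le L$. Here $1\le j_0<\dots<j_L=j$, $f_l\in\mathcal F_{j_l}$, and the radii are nonincreasing elements of $\Theta\cup\{0\}$.
2. $T=(f(i)-f'(i))\,\mathbf 1\{|f(i)-f'(i)|\le\tau\}$, where $j\ge2$, $f\in\mathcal F_{j-1}$, $f'\in\mathcal F_j$ and $\tau\in\Theta$.

Every test is continuous in $y$ and bounded by $12$. There are at most $2(2n+3)^je^{2D_j}$ tests of level $j$. Since $j\log n\le D_j$, there are at most $e^{CD_j}$ pairs $(T,\eta)$ with $T$ of level $j$ and $\eta\in\Theta$.

### B. Predictions

Divide a capital of $2^{-j}$ equally among the pairs of level $j$, and call the shares $V_0(T,\eta)$. For $i=1,\dots,n$, form
$$G_i(y)=\sum_{T,\eta}V_{i-1}(T,\eta)\,[\eta T(i,y)]_{1/4}.$$
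Let $\hat y_i$ be the smallest zero of $G_i$ in $[-1,1]$. If there is none, take $\hat y_i=-1$ when $G_i>0$ and $\hat y_i=1$ when $G_i<0$. Then update
$$V_i(T,\eta)=V_{i-1}(T,\eta)\big(1+\psi(\hat y_i-Y_i)\,[\eta T(i,\hat y_i)]_{1/4}\big).$$

Let $\hat h_{(i)}(x)$ be the value of $\hat y_i$ obtained when $X_i$ is replaced by $x$ throughout, including in the covers. The estimator of Theorem 1 is $\hat h=n^{-1}\sum_i\hat h_{(i)}$.

Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of the sample. We write $\mathbf E$ and $\|\cdot\|_q$ for expectations and norms over both, and abbreviate
$$z=\hat y_\iota-h^*(X_\iota),\qquad F=F(X_\iota,\hat y_\iota),\qquad T=T(\iota,\hat y_\iota),\qquad\Gamma=\mathbf E[Fz].$$
The function $\hat h_{(i)}$ is independent of $(X_i,Y_i)$, and $\hat h_{(i)}(X_i)=\hat y_i$. Convexity and Lemma 5 therefore give
$$\mathbb E\Delta(\hat h)\le p\,\Gamma,\qquad\|z\|_2^2\le C\,\Gamma.\tag{6}$$

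**Lemma 7.** *Let $n$ be large. If a test $T$ of level $j$ is chosen as a function of $X_1,\dots,X_n$, then $\mathbf E[FT]\le Cu_j(\|T\|_2+n^{-2})$.*

*Proof.* The choice of $\hat y_i$ ensures $\psi(\hat y_i-Y_i)G_i(\hat y_i)\le0$, so the total capital never exceeds $1$. All capitals are positive, because $|\psi|\le2$. Hence $V_n(T,\eta)\le1$ for every pair.

We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $|[v]_{1/4}-v|\le4v^2$ for all $v$. Therefore
$$\log\big(1+\psi\,[\eta T]_{1/4}\big)\ge\eta\psi T-12\eta^2T^2.$$
Summing over $i$ gives
$$\sum_i\psi(\hat y_i-Y_i)T(i,\hat y_i)\le12\eta\sum_iT(i,\hat y_i)^2+CD_j/\eta.$$

Both $\hat y_i$ and $T(i,\hat y_i)$ are determined by $X_1,\dots,X_n,Y_1,\dots,Y_{i-1}$. Taking expectations yields $\mathbf E[FT]\le12\eta\|T\|_2^2+Cu_j^2/\eta$. Choose $\eta\in\Theta$ within a factor $2$ of $u_j/(\|T\|_2+n^{-2})$. □

## V. HARD DISTRIBUTIONS

### A. Bounds for all estimators

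An atom of the output distribution at zero makes the target costly to move. Moving it by $t$ then costs about $t^p$ in risk, but requires tilting the other outputs by only about $t^{p-1}$. Varying the mass of the atom gives every tilt $v$ between $t$ and $t^{p-1}$, at a cost of about $tv$.

**Lemma 8.** *Let $u_j^2=N_j/n$. Let $\mathcal J$ be a finite set of positive indices with $a_{j'-1}\le a_{j-1}/2$ whenever $j<j'$ both belong to $\mathcal J$. Suppose that positive numbers $\mu_j,t_j,v_j$, $j\in\mathcal J$, satisfy*
$$\sum_j\mu_j\le4,\qquad t_j\le v_j\le t_j^{p-1},\qquad\mu_jv_j^2\le u_j^2,\qquad\mu_j^{1/q}t_j\le a_{j-1}.\tag{7}$$
*Then $\mathcal R_n(\mathcal P_q(a))\ge c\sum_j\mu_jt_jv_j$ in both settings of Theorem 2.*

*Proof.* Since $p<2$, (7) forces $t_j,v_j\le1$. Take points $x_0,x_1,\dots$ with unit spacing on a line, and put $N_0=0$. Block $j$ consists of the $x_i$ with $N_{j-1}<i\le N_j$, so it has at least $N_j/2$ points. For $j\in\mathcal J$, spread mass $\mu_j/4$ evenly over block $j$. Put the remaining mass at $x_0$, where $Y=0$.

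Give each point of these blocks a sign $\sigma$. At a point of block $j$, set $t=t_j/8$, $\zeta=v_j/(16t_j^{p-1})$ and
$$\Pr\{Y=0\}=\zeta,\qquad\Pr\{Y=\pm1\}=(1-\zeta)\frac{1\pm\sigma\delta}2,$$
where
$$\delta=\frac{2\zeta t^{p-1}/(1-\zeta)+(1+t)^{p-1}-(1-t)^{p-1}}{(1+t)^{p-1}+(1-t)^{p-1}}.$$
We have $0<\delta\le\frac2{15}v_j+2t\le v_j/2$. Substitution shows that $F(x,\sigma t)=0$, so $h^*(x)=\sigma t$.

*Approximation.* Let $h^*_{j'}$ agree with $h^*$ on the blocks up to $j'$ and vanish elsewhere. Then
$$\|h^*-h^*_{j'}\|_{L_q(P_X)}\le\sum_{j\in\mathcal J,\,j>j'}a_{j-1}/8\le a_{j'}.$$
In setting (i), let $\mathcal G_{j'}$ consist of the at most $2^{N_{j'}}$ functions $h^*_{j'}$. In setting (ii), $K(\lambda\|x-x_i\|^2)$ tends to $\mathbf 1\{x=x_i\}$ uniformly on our points as $\lambda\to\infty$. So $h^*_{j'}$ is a limit of elements of $\mathcal H^1_{N_{j'}}$. In both settings all these distributions lie in $\mathcal P_q(a)$.

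*Risk.* By convexity, a prediction $y$ with $\sigma y\le0$ has conditional excess risk at least that of $y=0$. The latter is the average over $Y$ of the Bregman divergence of the loss between the predictions $0$ and $\sigma t$. The atom $Y=0$ alone contributes $\zeta(p-1)t^p\ge ct_jv_j$.

We finish with Assouad's argument [19]. Flipping one sign in block $j$ changes the law of the sample by a Kullback–Leibler divergence of at most
$$n\,\frac{\mu_j}{2N_j}\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{n\mu_jv_j^2}{2N_j}\le\frac12.$$
By Pinsker's inequality the total variation distance is at most $1/2$. Under uniformly random signs, every estimator therefore has $\sigma\hat h(x)\le0$ with probability at least $1/4$ at each point. Summing over the points proves the lemma. □

### B. Bounds for model selection

For Theorem 4(a) we place a weak noiseless signal in one region and pure noise in another. Small networks miss the signal, by the following counting lemma. Large empirical risk minimizers fit the noise.

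**Lemma 9.** *Let $0<t\le1$ and $m'\ge C_K'md^2\log(em/t)$, with $C_K'$ large enough. On any $m'$ distinct points there is a function $f$ with values $\pm t$ such that the average of $|h-f|$ over these points is at least $t/8$ for every $h\in\mathcal H_m^\beta$.*

*Proof.* Cover $\mathcal H_m^\beta$ at scale $t/8$ using (3), and choose the signs of $f$ at random. If $f$ is within $t/4$ of a given center, their signs differ at no more than $m'/4$ points. By Hoeffding's inequality this has probability at most $e^{-m'/8}$. A union bound over the centers completes the proof. □

## VI. CONCLUSIONS

For bounded outputs and $1<p<2$, the quantity $\Psi$ is, up to constants, the best guarantee that follows from capacities and $L_q$ approximation errors. It agrees with the bound of Lei, Ding and Zhang at $q=p$. For polynomially decaying errors it is polynomially smaller at every $q>p$, and under the weight conditions of Theorem 4(a) no choice of network size recovers this gain.

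Two limitations remain. For the full RBF classes, the upper and lower bounds differ by a power of $d^2\log n$, which comes from (3). Also, our estimator is not itself an RBF network, and we make no claim that it can be computed efficiently.

## APPENDIX

### A. Proof of the upper bound

*Proof of Theorem 1.* We have $\Delta(\hat h)\le4$ and $\Psi\ge1\wedge u_1^2\ge1/n$. So we may assume that $n$ is large, and it suffices to prove $\Gamma\le C\Psi_{I,J}$ for every pair with $\Psi_{I,J}<1$. Such a pair has $J\ge1$ and $u_I<1$.

**Step 1: reductions.** Each of the following changes at most doubles $\Psi_{I,J}$.

- If $I=0$, then $u_1^2\le\omega_1<1$. Replace $I$ by $1$.
- If $u_J>1$, replace $J$ by the last $J'$ with $u_{J'}\le1$. Since $\bar q\theta\le p\wedge q$, we have $a_{J'}^{p\wedge q}\le\omega_{J'+1}$.
- If $a_J<1/n$, let $J'$ be the first index with $a_{J'}<1/n$. Replace $(I,J)$ by $(I\wedge J',J')$ and $a_{J'}$ by $1/n$.
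- If $q\le p$ and $I<J$, replace $J$ by $I$. Here $a_I^q=\omega_{I+1}$.

Thus $1\le I\le J$, $u_J\le1$ and $a_J\ge1/n$. All thresholds chosen below lie in $[n^{-C},n^C]$, so rounding them up to powers of two gives elements of $\Theta$.

For $I\le j\le J$, fix $g_j\in\mathcal G_j$ within $2a_j$ of $h^*$ in $L_q(P_X)$. Let $f_j\in\mathcal F_j$ be its representative, and put $z_j=\hat y_\iota-f_j(\iota)$. Then $\|z_j-z\|_q\le3a_j$ and $|z_j-z|\le2$.

**Step 2: decomposition.** We claim that
$$\xi z_J=T_0+\sum_{l=1}^LT_l+R,\qquad\sum_{l=1}^Lu_{j_l}\|T_l\|_2+\mathbf E|R|^p\le C\Sigma_{I,J}.\tag{8}$$
Here $\xi\in[1,3]$ is random, $T_0$ is a test of level $I$ with $|T_0|\le3|z_I|$, and the $T_l$ are tests of distinct levels $j_l\in(I,J]$. If $I=J$, take $T_0=z_I$, $\xi=1$ and no other terms. Suppose now that $I<J$, so that $q>p$.

CASE $p<q<2$. Put
$$\rho=q+2-2p,\qquad\tau_j=(a_{j-1}^q/u_j^2)^{1/\rho},\qquad e_j=z_j-z_{j-1}.$$
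Then $\|e_j\|_q\le6a_{j-1}$. Since $0<\rho<2$, we have $\tau_j\le\tau_{j-1}/\sqrt2$.

Take $\xi=1$ and $T_0=z_I$. For $I<j\le J$, use the test $e_j\mathbf 1\{|e_j|\le\tau_j'\}$, where $\tau_j'$ is $\tau_j$ rounded up to a power of two. Its contribution to (8) is at most $Cu_j\tau_j^{1-q/2}a_{j-1}^{q/2}=C\omega_j$.

The remainder satisfies $|R|\le\sum_j|e_j|\mathbf 1\{|e_j|>\tau_j\}$. Let $Q=\sum_j\tau_j^{p-q}|e_j|^q$. Every index with $|e_j|>\tau_j$ satisfies
$$\tau_j\le Q^{1/p},\qquad|e_j|\le Q^{1/q}\tau_j^{1-p/q}.$$
Summing a geometric series gives $|R|\le CQ^{1/p}$. Hence
$$\mathbf E|R|^p\le C\sum_j\tau_j^{p-q}a_{j-1}^q=C\sum_j\omega_j.$$

CASE $q\ge2$. Let $j_0=I$. Let $j_l$ be the first index in $(j_{l-1},J]$ with $a_{j_l}\le a_{j_{l-1}}/4$, or $J$ if there is none. Stop at $j_L=J$. Put
$$b_l=a_{j_{l-1}}u_{j_l},\qquad W=\Big(\sum_{l=1}^Lb_l^r\Big)^{1/r},\qquad\mu_l=(b_l/W)^r.$$
Then $b_l\le4\omega_{j_l}$, so $W\le4\Sigma_{I,J}$, and $\sum_l\mu_l=1$.

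For $1\le l\le L$, let $\lambda_{l-1}$ be
$$12\,a_{j_{l-1}}\mu_l^{-1/q}=12\,W^{r/q}a_{j_{l-1}}^{r/2}u_{j_l}^{-r/q}$$
rounded up to a power of two, and let $\lambda_L=0$. Since $r\ge1$, we have $\lambda_l\le\lambda_{l-1}/2$. Apply the construction of Lemma 6 to the centers $z_{j_l}$ and these radii. With $T_l=M_l-M_{l-1}$ and $R=0$, part (i) of that lemma gives the identity in (8).

Put $e_l=z_{j_l}-z_{j_{l-1}}$, and call $l$ *bad* if $|e_l|>\lambda_{l-1}/2$. Since $\|e_l\|_q\le6a_{j_{l-1}}$, Markov's inequality gives
$$\Pr\{l\text{ is bad}\}\le\mu_l,\qquad\mathbf E\big[e_l^2\,\mathbf 1\{l\text{ is bad}\}\big]\le\lambda_{l-1}^2\mu_l/4.$$
For $q=\infty$, almost surely no index is bad.

If $l$ is not bad, then $U_l\subset U_{l-1}$. By Lemma 6(iii), each maximal run of such indices contributes at most $9$ to $\sum_lT_l^2/\lambda_{l-1}^2$. The number of runs is at most one more than the number of bad indices. If $l$ is bad, Lemma 6(ii) gives $|T_l|\le18|e_l|$. Therefore
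$$\sum_{l=1}^L\|T_l\|_2^2/\lambda_{l-1}^2\le9\cdot2+81<100.$$

Finally, $u_{j_l}^2\lambda_{l-1}^2\le Cb_l^2\mu_l^{-2/q}=CW^2\mu_l$. The Cauchy–Schwarz inequality now gives $\sum_lu_{j_l}\|T_l\|_2\le CW$, which proves (8).

**Step 3: conclusion.** Since $Fz\ge0$, (8) and (5) give
$$Fz\le\xi Fz\le F\sum_{l=0}^LT_l+|F|\big(|R|+3|z-z_J|\big)\le F\sum_{l=0}^LT_l+\frac{Fz}4+C\big(|R|^p+|z-z_J|^p\big).$$
Because $|z_j-z|\le2$, we have $\mathbf E|z-z_J|^p\le Ca_J^{p\wedge q}$. By the same bound and (6), $\|T_0\|_2\le C(\sqrt\Gamma+a_I^{\bar q/2})$. Take expectations, and use Lemma 7 and $\sum_{j\le J}u_j\le4$. This gives
$$\Gamma\le C\big(u_I\sqrt\Gamma+u_Ia_I^{\bar q/2}+\Sigma_{I,J}+a_J^{p\wedge q}+n^{-2}\big).$$

If $I=J$, then $u_Ia_I^{\bar q/2}\le u_I^2+a_I^{p\wedge q}$. If $I<J$, then $\theta\ge1/2$ gives
$$u_Ia_I^{\bar q/2}\le u_I^2+a_I^{\bar q\theta}u_I^{2(1-\theta)}\le u_I^2+\omega_{I+1}.$$
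Solving the quadratic inequality yields $\Gamma\le C\Psi_{I,J}$, and (6) completes the proof. □

### B. Proof of the lower bound

*Proof of Theorem 2.* Write $I=I_*$ and $J=J_*$. We obtain each of the three terms of $\Psi_{I,J}$ from Lemma 8 and then keep the largest. Terms equal to zero need no proof.

*The term $u_I^2$.* Use $\mathcal J=\{I\}$. If $q\ge2$, take $\mu=1$ and $t=v=u_I$. If $q<2$, take $\mu=u_I^2$ and $t=v=1$. In both cases (7) follows from $u_I^2\le a_{I-1}^{\bar q}$.

*The term $a_J^{p\wedge q}$.* Use $\mathcal J=\{J+1\}$. If $q\le p$, take $\mu=a_J^q$ and $t=v=1$. If $q>p$, take $\mu=1$, $t=a_J$ and $v=a_J^{p-1}$. In both cases (7) follows from the maximality of $J$.

*The term $\Sigma_{I,J}$.* Here $q>p$ and $\theta<1$. For $I<j\le J$ we have
$$a_{j-1}^{\bar q}<u_j^2\le a_{j-1}^{2p-2}.\tag{9}$$
Group these indices by the value of $\lfloor\log_2(1/a_{j-1})\rfloor$. Within a group, $a_{j-1}$ varies by less than a factor $2$ and $u_j$ grows geometrically. So the sum of $\omega_j^r$ over a group is at most $C$ times its last term.

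Keep the last index of each group, and then keep either the even or the odd groups. This gives a set $\mathcal J$ that is admissible in Lemma 8 and satisfies
$$W:=\Big(\sum_{j\in\mathcal J}\omega_j^r\Big)^{1/r}\ge c\,\Sigma_{I,J}.$$

Put $\nu_j=(u_j^2/a_{j-1}^{2p-2})^{q/(q+2-2p)}$, with exponent $1$ if $q=\infty$. By (9), $\nu_j\le1$. The $\nu_j$ at least double at each step, so $\sum_j\nu_j\le2$. Define
$$\mu_j=\begin{cases}\nu_j,&q\le2,\\ \max\{\nu_j,(\omega_j/W)^r\},&q>2,\end{cases}\qquad t_j=a_{j-1}\mu_j^{-1/q},\qquad v_j=u_j\mu_j^{-1/2}.$$
Then $\mu_j\le1$ and $\sum_j\mu_j\le3$, and the last two conditions of (7) hold with equality. The condition $v_j\le t_j^{p-1}$ is equivalent to $\mu_j\ge\nu_j$. It remains to check $t_j\le v_j$ and to evaluate the bound.

If $q\le2$, then $v_j=t_j^{p-1}$ and $t_j^{q+2-2p}=a_{j-1}^q/u_j^2<1$, so $t_j\le v_j$. Since $p=\theta q+(1-\theta)(2p-2)$,
$$\mu_jt_jv_j=(\mu_jt_j^q)^\theta(\mu_jv_j^2)^{1-\theta}=\omega_j.$$

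If $q>2$, then $t_j\le v_j$ follows from $a_{j-1}<u_j$ and $\mu_j\le1$. Since $r(1/2-1/q)=r-1$,
$$\mu_jt_jv_j=\omega_j\mu_j^{1/2-1/q}\ge\omega_j^rW^{1-r}.$$

In both cases $\sum_j\mu_jt_jv_j\ge W$. □

### C. Proof of the rates for RBF networks

*Proof of Corollary 3.* Suppose that $a_j=2^{-js}$ and $u_j^2\asymp2^j/n'$ over the indices used, where $n'\ge2$. Take $2^I\asymp(n')^{1/(1+\bar qs)}$. If $q\le p$, take $J=I$, which gives $\Psi_{I,J}\asymp(n')^{-\gamma}$.

If $q>p$, take $2^J\asymp(n')^{1/(1+2(p-1)s)}$. Then
$$\omega_j\asymp2^{j(1-\theta-\bar q\theta s)}(n')^{-(1-\theta)}.$$
At $j=I$ this expression has order $u_I^2\asymp(n')^{-\bar qs/(1+\bar qs)}$. At $j=J$ it has order $a_J^p\asymp(n')^{-ps/(1+2(p-1)s)}$. The sum is geometric unless
$$s=\frac{1-\theta}{\bar q\theta}=\frac{\bar q-p}{\bar q(2-p)},$$
in which case it has order $\log n'$ comparable terms. Thus $\Psi_{I,J}\asymp(n')^{-\gamma}$, with an extra factor $(\log n')^{1/r}$ in the exceptional case.

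For the upper bound, apply Theorem 1 with $\mathcal G_j=\mathcal H^\beta_{2^j}$ and $D_j=Cd^22^j(j+\log n)$. These are capacities by (3). Here $n'=n/(d^2\log n)$, and the claim is trivial if $n'<2$.

For the lower bound with $\beta=1$, apply Theorem 2(ii) with $N_j=2^{j-1}$ and $n'=n$. The pair $(I_*,J_*)$ has the orders given above. The classes are nested and $2^{-js}\le k^{-s}$ for $2^{j-1}\le k<2^j$, so $\mathcal P_q(a)\subset\mathcal A^1(s,q)$.

If $q\ge2$ and $s\ge1$, the term $u_I^2$ already has order $n^{-\gamma}$. Its construction uses total weight at most $N_Iu_I\le N_Ia_{I-1}=N_I^{1-s}\le1$, so it is also valid for $\beta=0$. □

### D. Proof of the limits of model selection

*Proof of Theorem 4(a).* Put
$$m=\lfloor n^{1/(1+ps)}\rfloor,\qquad m'=\lceil C_1m\log n\rceil,\qquad t=(m')^{-s},$$
with $C_1$ large enough for Lemma 9. Then
$$m/n\le m^{-ps},\qquad t^p\asymp(m/n)(\log n)^{-ps}.$$

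Spread mass $1/2$ evenly over $m'$ signal points, and set $Y=f(X)$ there, with $f$ from Lemma 9. Spread mass $1/2$ evenly over $m$ other points $x_1,\dots,x_m$, where $Y=\pm1$ with equal probabilities. The target equals $f$ on the signal points and $0$ on the others.

For $k<m'$, the zero network has uniform error $t\le k^{-s}$. For $k\ge m'$, narrow nodes approximate the target arbitrarily well with total weight $(m')^{1-s}\le k^\beta$. Hence $P\in\mathcal A^\beta(s,\infty)$.

CASE $k\le m$. Lemma 9 and Jensen's inequality give $\Delta(\hat h_k)\ge\frac12(t/8)^p$, which is the required bound.

CASE $k>m$. Let $S_i$ be the sum of the outputs observed at $x_i$. With $\lambda=n/(2m)\ge1$, we have $\mathbb ES_i^2=\lambda$ and $\mathbb ES_i^4\le4\lambda^2$. Hölder's inequality gives $\mathbb E|S_i|\ge\sqrt\lambda/2$, so $\mathbb E\sum_i|S_i|\ge\sqrt{nm/8}$.

Changing one example changes $\sum_i|S_i|$ by at most $2$, so its variance is at most $n$ by the Efron–Stein inequality. By the inequalities of Chebyshev and Markov, for large $n$ the event
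$$\sum_i|S_i|\ge\sqrt{nm}/4,\qquad\sum_iS_i^2\le4n\tag{10}$$
has probability at least $3/4$. We work on this event.

For $Y=\pm1$ and $|y|\le1$, write $|y-Y|^p-1=\phi_0(y)-Y\phi_1(y)$, where
$$\phi_0(y)=\frac{(1+y)^p+(1-y)^p}2-1,\qquad\phi_1(y)=\frac{(1+y)^p-(1-y)^p}2.$$
Then $0\le\phi_0(y)\le y^2$, the function $\phi_1$ is odd, and $y/2\le\phi_1(y)\le2y$ for $y\ge0$.

Let $\tau=\sqrt{m/n}/16$. Consider the function equal to $\tau\operatorname{sgn}(S_i)$ at each $x_i$ and to zero on the signal points. It is a limit of $m$-node networks of total weight $m\tau\le m^{1-ps/2}\le k^\beta$. By (10), its empirical risk exceeds that of $h^*$ by at most
$$t^p+\tau^2-\frac\tau{2n}\sum_i|S_i|\le t^p-\frac m{256n}.$$
Since $t^p+1/n=o(m/n)$, for large $n$ and every $k>m$ we obtain
$$\mathcal E_{\boldsymbol z}(\hat h_k)-\mathcal E_{\boldsymbol z}(h^*)\le-\frac m{512n}.$$

On the other hand, Lemma 5 gives $\sum_ih(x_i)^2\le Cm\Delta(h)$ for every $h$ with values in $[-1,1]$. By (10) and the Cauchy–Schwarz inequality,
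$$\mathcal E_{\boldsymbol z}(h)-\mathcal E_{\boldsymbol z}(h^*)\ge-\frac2n\sum_i|S_i||h(x_i)|\ge-C\sqrt{m\Delta(h)/n}.$$
The last two displays imply $\Delta(\hat h_k)\ge cm/n$ for all $k>m$ simultaneously. □

*Proof of Theorem 4(b).* Let $m=\lfloor n^{2/(p+2)}\rfloor$, and let $d$ be the smallest integer with $2^d\ge C_1m\log^3n$. For large $n$ we have $d\le\log_2n$. Put $t=2^{-d/2}/(d+1)$. If $C_1$ is large enough, Lemma 9 applies to the points of $\{0,1\}^d$. Let $X$ be uniform on this set and let $Y=f(X)$, so that $h^*=f$.

Expand $f$ in the characters $(-1)^{\langle v,x\rangle}$, $v\in\{0,1\}^d$. By Parseval's identity, the absolute values of the coefficients sum to at most $2^{d/2}t$. The constant character is the node with $A=0$. Every other character equals
$$\sum_{l=0}^d(-1)^l\mathbf 1\{\langle v,x\rangle=l\},$$
and each indicator is the limit of the nodes $K(\lambda(\langle v,x\rangle-l)^2)$ as $\lambda\to\infty$. The total weight is at most $(d+1)2^{d/2}t=1$, so $h^*\in\overline{\mathcal H}_1$.

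The zero network gives $\mathcal E_{\boldsymbol z}(\hat h_1)\le t^p+1/n$. Comparing $\hat k$ with $k=1$ in (4) yields
$$c_0(\hat k-1)d^2\log n\le nt^p+1\le Cm.$$
Hence $\hat k\le m$ for large $n$. Lemma 9 now gives $\Delta(h_n)\ge(t/8)^p\ge c(m\log^5n)^{-p/2}$. □
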